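# ROW SWITCHING AND LOSS OF ORDER IN A QUASI-NEWTON METHOD FOR DEGENERATE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Broyden-type method of Sun and Han for $\min(x,f(x))=0$ needs $O((I(k)+1)n^2)$ operations in step $k$, where $I(k)$ counts the rows that change branch. We ask whether these changes stop near a b-regular solution when $f'$ is Lipschitz continuous. Consider any nonzero such solution with $d\ge1$ degenerate indices whose Jacobian satisfies an explicit generic condition. We show that there are arbitrarily accurate starts for which $I(k)\ge d/2$ for all $k$ and the error is $\exp(-ck^2+O(k))$. Thus, at nonzero solutions with generic Jacobian, Gay's theorems on $2n$-step quadratic convergence and finite termination carry over to this method exactly when strict complementarity holds. For every odd $n\ge3$ we give an open set of Jacobians, at a fully degenerate solution, for which an open set of starts has $I(k)=n-1$ for all $k$. A modified rule for choosing the rows bounds the total number of changes and restores both properties near every b-regular solution.

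**Key words.** complementarity problem, Broyden's method, degeneracy, finite termination, R-order of convergence

**AMS subject classifications.** 90C33, 90C53, 65H10

## 1. Introduction

Broyden's method [1] has been adapted to nonsmooth equations in several ways. Kojima and Shindo [7] apply it to the pieces of a piecewise smooth map and keep a matrix for each piece. For the complementarity problem

$$F(x)=\min(x,f(x))=0,\qquad f:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

Sun and Han [14] keep a single Broyden approximation $A_k$ of $f'$. Each row of their iteration matrix comes from $A_k$ or from the identity, according to the active branch of the minimum. They prove local Q-superlinear convergence without strict complementarity. They also update the QR factorization in $O((I(k)+1)n^2)$ operations, where $I(k)$ is the number of rows that change branch. Related structured methods are studied in [6, 10, 13]. As far as we know, these analyses stop at superlinear convergence.

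More is known for smooth equations. Besides superlinear convergence [2] and explicit bounds on its speed [8], there are two theorems of Gay [5] (see also [11]). Broyden's method solves a nonsingular linear system in at most $2n$ steps, and it is locally $2n$-step Q-quadratically convergent.

This paper asks whether $\sum_k I(k)$ is finite. Sun and Han tabulate this sum, and it never exceeds 2 in their experiments, even at a degenerate solution. If the sum is finite, their method eventually costs $O(n^2)$ per step and inherits Gay's theorems. For Lipschitz continuous $f'$ and b-regular solutions we prove the following.

(i) At every nonzero degenerate solution whose Jacobian satisfies a generic coupling condition, there are arbitrarily accurate starts from which at least half of the degenerate rows change in every step. The R-order of these runs is one, although $A_k$ converges to the true Jacobian. The map $f$ is given in advance and may be affine.

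(ii) The phenomenon can persist on open sets. For each such Jacobian there is a quadratic $f$ for which it occurs from an open cone of nearby points $x^0$, with $A_0=f'(x^0)$. In every odd dimension $n\ge3$ there are strongly monotone problems for which an open set of pairs $(x^0,A_0)$ gives $I(k)=n-1$ for all $k$.

(iii) One additional residual comparison per step makes $\sum_k I(k)$ locally bounded. It restores $2n$-step quadratic convergence, and finite termination for affine $f$, without strict complementarity.

Section 2 fixes the notation and collects the basic estimates. Sections 3, 4, and 5 prove (i), (ii), and (iii), respectively. Section 6 treats two examples, including the degenerate test problem of [14].

## 2. Preliminaries

Norms are Euclidean or spectral, and $\hat a=a/\|a\|$ is the *direction* of a vector $a\ne0$. Throughout, $f$ is continuously differentiable, $x^*$ solves (1.1), and $f'$ has Lipschitz constant $L$ on a ball about $x^*$. Put

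$$M=f'(x^*),\qquad \alpha=\{i:x_i^*>0\},\qquad \beta=\{i:x_i^*=f_i(x^*)=0\},\qquad d=|\beta|.$$

Strict complementarity means that $d=0$.

A *pattern* is a set $\sigma$ of indices. Let $D_\sigma$ be the coordinate projection onto $\sigma$, and put

$$F_\sigma(x)=D_\sigma f(x)+(I-D_\sigma)x,\qquad W_\sigma=D_\sigma M+I-D_\sigma .$$

The pattern of a point is $\sigma(x)=\{i:x_i>f_i(x)\}$, so that $F(x)=F_{\sigma(x)}(x)$. We call $\sigma$ *admissible* if $\alpha\subseteq\sigma\subseteq\alpha\cup\beta$. In that case $F_\sigma(x^*)=0$. All points near $x^*$ have admissible patterns.

We always assume that $x^*$ is *b-regular* [12], meaning that $W_\sigma$ is nonsingular for every admissible $\sigma$. This is the nonsingularity of $\partial_bF(x^*)$ required in [14]. For admissible $\sigma$ put

$$T_\sigma=W_\sigma^{-1}D_\sigma,\qquad \Gamma=\max_\sigma\|W_\sigma^{-1}\|.$$

Then $T_\sigma u$ is the unique vector $w$ supported on $\sigma$ with $(Mw)_\sigma=u_\sigma$.

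Given a *start* $(x^0,A_0)$ and patterns $\sigma_k$, consider the iteration

$$V_k=D_{\sigma_k}A_k+I-D_{\sigma_k},\qquad V_ks^k=-F_{\sigma_k}(x^k),\qquad x^{k+1}=x^k+s^k, \tag{2.1}$$

$$A_{k+1}=A_k+\frac{(y^k-A_ks^k)(s^k)^T}{\|s^k\|^2},\qquad y^k=f(x^{k+1})-f(x^k). \tag{2.2}$$

It stops if $F(x^k)=0$. The method of [14, section 5] is the choice $\sigma_k=\sigma(x^k)$, and we call a sequence it produces a *run*. The number of changed rows is

$$I(k)=|\sigma_k\,\triangle\,\sigma_{k+1}|.$$

A run that stops at $x^*$ is regarded as satisfying every upper bound on the asymptotic error.

Write $e^k=x^k-x^*$, $E_k=A_k-M$, and $r(x)=f(x)-f(x^*)-M(x-x^*)$. For admissible $\sigma_k$, (2.1) and (2.2) become

$$e^{k+1}=-T_{\sigma_k}\big(E_ks^k+r(x^k)\big), \tag{2.3}$$

$$E_{k+1}=E_k\big(I-\hat s^k(\hat s^k)^T\big)+\eta^k(\hat s^k)^T,\qquad \eta^k=\frac{r(x^{k+1})-r(x^k)}{\|s^k\|}. \tag{2.4}$$

Near $x^*$ we have $\|r(x^k)\|\le L\|e^k\|^2$ and $\|\eta^k\|\le L\max(\|e^k\|,\|e^{k+1}\|)$. The first lemma is the usual bounded deterioration estimate [2, 14].

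**Lemma 2.1.** *Let $0<q\le1/2$. For all starts close enough to $(x^*,M)$ and all choices of admissible patterns, the iteration (2.1)–(2.2) is well defined, and*

$$\|e^{k+1}\|\le q\|e^k\|,\qquad \|E_k\|\le\Delta:=\|E_0\|+2L\|e^0\|.$$

*Proof.* Take the start so close that $\Gamma\Delta\le q/4$. If the first inequality holds before step $k$, summing (2.4) gives $\|E_k\|\le\Delta$. Hence $V_k=W_{\sigma_k}+D_{\sigma_k}E_k$ is nonsingular. By (2.3), $\|e^{k+1}\|\le\frac q4(2\|e^k\|+\|e^{k+1}\|)$, which completes the induction. $\square$

**Lemma 2.2** (see [2, 5]). *Let $G:\mathbb R^n\to\mathbb R^n$ have a Lipschitz continuous derivative near a zero $x^*$, with $G'(x^*)$ nonsingular. Started close enough to $(x^*,G'(x^*))$, Broyden's method with unit steps converges Q-superlinearly, and $\|e^{k+2n}\|=O(\|e^k\|^2)$. If $G$ is affine, it reaches $x^*$ in at most $2n$ steps.*

The link with Lemma 2.2 is the identity

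$$F_{\sigma_k}(x^{k+1})-F_{\sigma_k}(x^k)-V_ks^k=D_{\sigma_k}(y^k-A_ks^k). \tag{2.5}$$

It shows that, while the pattern stays equal to $\sigma$, the pairs $(x^k,V_k)$ are those of Broyden's method for $F_\sigma$ (cf. [14, (5.3)]).

We say that a vector $p$ *selects* an admissible pattern $\sigma$ if

$$(p-Mp)_i>0\quad(i\in\beta\cap\sigma),\qquad (p-Mp)_i<0\quad(i\in\beta\setminus\sigma).$$

If $\hat e$ ranges over a compact set of vectors that select $\sigma$, then $\sigma(x^*+e)=\sigma$ for all sufficiently small $\|e\|$, and no ties $x_i=f_i(x)$ occur.

A *cycle* of period $m$ consists of a vector $u$ and $m$-periodic sequences of admissible patterns $\sigma_k$ and signs $\nu_k=\pm1$, $k\in\mathbb Z$, with the following property. The vectors

$$w^k=\frac{T_{\sigma_{k-1}}u}{\|T_{\sigma_{k-1}}u\|},\qquad p^k=\nu_kw^k$$

are defined, and $p^k$ selects $\sigma_k$ for every $k$. A run *follows* the cycle if it is infinite, has no ties, and satisfies $\sigma(x^k)=\sigma_k$ for all $k\ge0$. Such a run does not depend on how the method breaks ties.

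## 3. Perpetual switching at a degenerate solution

Suppose that $\alpha$ and $\beta$ are nonempty, that is, $x^*$ is nonzero and degenerate. By b-regularity the Schur complement

$$N=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$$

exists. We call such a solution *coupled* if

- $M_{\beta\alpha}$ has no zero row and $M_{\alpha\beta}$ has no zero column, and
- no principal submatrix of $N$ has the eigenvalue 1.

For fixed $\alpha$ and $\beta$, the matrices that violate these conditions lie in a proper algebraic set.

**Lemma 3.1.** *At a coupled solution there is a cycle of period two such that*

$$|\sigma_0\triangle\sigma_1|\ge d/2,\qquad \mu:=-(w^0)^Tw^1\in(0,1).$$

*If $M_{\beta\alpha}$ has rank $d$, one can take $\sigma_0=\alpha\cup\beta$ and $\sigma_1=\alpha$.*

*Proof.* Choose $a$ supported on $\alpha$ with $(Ma)_i\ne0$ for all $i\in\beta$, and put $\rho=\{i\in\beta:(Ma)_i<0\}$. Changing the sign of $a$ if necessary, we have $|\rho|\ge d/2$. If $M_{\beta\alpha}$ has rank $d$, we choose $a$ so that $\rho=\beta$. The vector $a$ selects $\sigma_0=\alpha\cup\rho$.

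For $z\in\mathbb R^\rho$, let $g$ be the vector supported on $\sigma_0$ with $g_\rho=z$ and $g_\alpha=-M_{\alpha\alpha}^{-1}M_{\alpha\rho}z$. Then

$$(Mg)_\alpha=0,\qquad (g-Mg)_\rho=(I-N_{\rho\rho})z.$$

The set of $z$ with $(I-N_{\rho\rho})z<0$ is open and nonempty. Since $M_{\alpha\rho}\neq0$, it contains a $z$ with $g_\alpha\ne0$. After a small change of $a$ that keeps it supported on $\alpha$ and preserves the signs of $(Ma)_\beta$, we have $a^Tg\ne0$.

Put $b=a+tg$, where $t\,a^Tg<0$ and $|t|$ is large, and let $\nu$ be the sign of $t$. Then $a^Tb<0$ and $\nu(b-Mb)_\rho<0$. For $i\in\beta\setminus\rho$, the number $(b-Mb)_i$ is an affine function of $t$ that is nonzero at $t=0$, so it is nonzero for large $|t|$. Hence $\nu b$ selects a pattern $\sigma_1$ with $\sigma_0\cap\sigma_1=\alpha$.

Since $(Ma)_\alpha=(Mb)_\alpha$, there is a vector $u$ that agrees with $Mb$ on $\sigma_0$ and with $Ma$ on $\sigma_1$. Then $T_{\sigma_0}u=b$ and $T_{\sigma_1}u=a$, and the signs $\nu_0=1$, $\nu_1=\nu$ complete a cycle. Finally, $\mu>0$ because $a^Tb<0$, and $\mu<1$ because $b_\rho\ne0=a_\rho$. $\square$

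**Theorem 3.2.** *Let $x^*$ be coupled, and take the cycle of Lemma 3.1. Every neighborhood of $(x^*,M)$ contains a start whose run follows this cycle and satisfies*

$$A_k\to f'(x^*),\qquad \log\|e^k\|=\tfrac12k^2\log\mu+O(k).$$

*In particular, $I(k)\ge d/2$ for all $k$. If $M_{\beta\alpha}$ has rank $d$, one can have $I(k)=d$ for all $k$.*

*Proof.* We treat the rank-one corrections in (2.2) as unknowns and find them by a fixed point argument. Let $\delta>0$ be small. Until the last paragraph, the constants in $O(\cdot)$ depend only on $f$ and the cycle.

The sign $\nu=\nu_k\nu_{k+1}$ does not depend on $k$. Put $\bar u=\nu u$, and let $Q$ be the orthogonal projection onto $u^\perp$. Let $\mathcal K$ be the set of sequences $h=(h^k)_{k\ge0}$ in $\mathbb R^n$ with

$$\|h^k-\delta\mu^k\bar u\|\le\delta^{3/2}\mu^{2k},\qquad \|Qh^k\|\le\delta^2\mu^{2k}. \tag{3.1}$$

This is a nonempty compact convex subset of $\ell^\infty$, on which norm convergence and termwise convergence agree.

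First we associate a sequence of points with each $h\in\mathcal K$. For admissible $\sigma$, the map $F_\sigma$ has a Lipschitz continuous local inverse

$$\Psi_\sigma(z)=x^*+W_\sigma^{-1}z+O(\|z\|^2).$$

Put $x^0=x^*+\delta^3p^0$, and let $x^{k+1}$ be the fixed point of

$$x\mapsto\Psi_{\sigma_k}\big(\nu_k\|x-x^k\|D_{\sigma_k}h^k\big).$$

This map is a contraction, with constant $O(\delta)$, of a fixed small ball about $x^*$. Thus $x^{k+1}$ depends continuously on $x^k$ and $h^k$. With $s^k=x^{k+1}-x^k$ we have

$$F_{\sigma_k}(x^{k+1})=\nu_k\|s^k\|D_{\sigma_k}h^k. \tag{3.2}$$

It follows that $\|e^{k+1}\|=O(\delta)\|s^k\|$, so $\|e^{k+1}\|\le\frac12\|e^k\|$ and $\frac12\|e^k\|\le\|s^k\|\le\frac32\|e^k\|$.

By (3.1), $h^k=c_k\bar u+Qh^k$ with $c_k=\delta\mu^k(1+O(\delta^{1/2}))$. Since $\nu_k\nu=\nu_{k+1}$, (3.2) gives

$$e^{k+1}=\|s^k\|\Big(c_k\|T_{\sigma_k}u\|\,p^{k+1}+O(\delta^2\mu^{2k})\Big).$$

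Consequently no $e^k$ vanishes, and for some constant $C$,

$$C^{-1}\delta\mu^k\le\frac{\|e^{k+1}\|}{\|e^k\|}\le C\delta\mu^k,\qquad \hat e^k=p^k+O(\delta\mu^k). \tag{3.3}$$

Put $t^k=-\nu_k\hat s^k$, and define $\eta^k$ as in (2.4). Once $C\delta\le\mu^2$, we obtain

$$t^k=w^k+O(\delta\mu^k),\qquad \|\eta^k\|\le L\delta^3\mu^{2k}. \tag{3.4}$$

Next define

$$A_k=M+\sum_{j\ge k}h^j(t^j)^T.$$

The secant equation $A_{k+1}s^k=y^k$ is equivalent to $G_k=0$, where

$$G_k=\sum_{j>k}\big((t^j)^Tt^k\big)h^j+\nu_k\eta^k .$$

Write $G_k=\sum_{j>k}\big((w^j)^Tw^k\big)h^j+R_k$, so that

$$R_k=\sum_{j>k}\big((t^j)^Tt^k-(w^j)^Tw^k\big)h^j+\nu_k\eta^k.$$

The scalar coefficients in this sum are $O(\delta\mu^k)$. Hence (3.1) and (3.4) yield

$$R_k=O(\delta^2\mu^{2k}),\qquad QR_k=O(\delta^3\mu^{2k}). \tag{3.5}$$

Because $w^{k+2}=w^k$ and $(w^{k+1})^Tw^k=-\mu$,

$$G_k-G_{k+2}=h^{k+2}-\mu h^{k+1}+R_k-R_{k+2}. \tag{3.6}$$

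Define a map $\Phi$ on $\mathcal K$ by $\Phi(h)^0=\delta\bar u$ and

$$\Phi(h)^k=\delta\mu^k\bar u-\sum_{j\ge k}\mu^{k-j-1}(R_{j+1}-R_{j-1}),\qquad k\ge1.$$

By (3.5), the last sum is $O(\delta^2\mu^{2k})$, and its image under $Q$ is $O(\delta^3\mu^{2k})$. So $\Phi$ maps $\mathcal K$ into itself for small $\delta$. All the series converge uniformly on $\mathcal K$, and therefore $\Phi$ is continuous. By Schauder's theorem it has a fixed point $h$. For this $h$,

$$h^{k+2}-\mu h^{k+1}=R_{k+2}-R_k,\qquad k\ge0,$$

and (3.6) gives $G_k=G_{k+2}$. Since $G_k\to0$, every $G_k$ vanishes.

It remains to check that $(x^k,A_k)$ is a run. The secant equation holds, and $A_{k+1}-A_k=-h^k(t^k)^T$ vanishes on $(s^k)^\perp$. These two facts give (2.2), as well as

$$y^k-A_ks^k=\nu_k\|s^k\|h^k.$$

Comparing (2.5) with (3.2), we get $V_ks^k=-F_{\sigma_k}(x^k)$. The matrix $V_k$ is nonsingular because $A_k-M=O(\delta\mu^k)$. By (3.3), $\sigma(x^k)=\sigma_k$ without ties. The start tends to $(x^*,M)$ as $\delta\to0$. For fixed $\delta$, multiplying the ratios in (3.3) gives the stated error. $\square$

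Prescribing the limit and summing backward from it is the Lyapunov–Perron device from the theory of stable manifolds. The number $\mu$ is the classical rate of alternating projections between two lines. Asymptotically, (2.4) applies these projections to the rows of $E_k$.

**Corollary 3.3.** *Suppose that $x^*$ is either strictly complementary or coupled. The following are equivalent, where (b)–(d) refer to all runs started in some neighborhood of $(x^*,M)$.*

(a) *$x^*$ is strictly complementary.*

(b) *$\sum_kI(k)<\infty$.*

(c) *$\|e^{k+2n}\|=O(\|e^k\|^2)$.*

(d) *The R-order of convergence exceeds one.*

*If $f$ is affine, they are also equivalent to finite termination of all these runs.*

*Proof.* Under (a) there is only one admissible pattern, and Lemmas 2.1 and 2.2 give the other statements. If (a) fails, the runs of Theorem 3.2 violate all of them. $\square$

Some coupling is needed. If $f$ is affine and $M$ is diagonal, then $i\in\beta\setminus\sigma_k$ implies $x_i^{k+1}=f_i(x^{k+1})=0$. The patterns can then only shrink, so $\sum_kI(k)\le d$. The next result shows that the hypotheses of Theorem 3.2 cannot force a rate slower than $\exp(-ck^2)$.

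**Proposition 3.4.** *Let $n=2$, let $f$ be affine, and let $x^*$ be coupled. Every infinite run started close enough to $(x^*,M)$ has $I(k)=1$ for $k\ge1$. It satisfies $\|e^k\|\le\exp(-ck^2)$ for some $c>0$ and all large $k$.*

*Proof.* By (2.4), the ranges of $E_1,E_2,\dots$ lie in one line $\mathbb Ru$. Thus $e^{k+1}\in\mathbb R\,T_{\sigma_k}u$ for $k\ge1$. If $e^k$ and $e^{k+1}$ are parallel, then $E_{k+1}s^k=0$ gives $E_{k+1}e^{k+1}=0$, and hence $e^{k+2}=0$. So in an infinite run the two admissible patterns alternate for $k\ge1$, and the two lines $\mathbb R\,T_\sigma u$ are distinct.

The convergence is Q-superlinear [14, Corollary 4.1], so $|(\hat s^k)^T\hat s^{k+1}|$ tends to the cosine of the angle between these lines. In the plane, this quantity is the norm of the product of two consecutive projections in (2.4). Hence $E_k\to0$ geometrically, and (2.3) gives the bound. $\square$

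Liu, Li, and Wen [9] recently constructed a smooth objective on which BFGS with exact line search has Q-order one. Theorem 3.2 differs in two respects. It concerns the R-order, so it also excludes every multistep estimate $\|e^{k+m}\|=O(\|e^k\|^\omega)$ with $\omega>1$. Moreover, only the start is constructed, while $f$ is given.

## 4. Open sets of starts with perpetual switching

We first give a stability criterion for cycles and then apply it twice. For a cycle of period $m$, put

$$S=\operatorname{span}\{w^k\},\qquad P_k=I-w^k(w^k)^T,\qquad \Pi=(P_{m-1}\cdots P_0)|_S .$$

We call the cycle *attracting* if two conditions hold. First, $\Pi$ has an algebraically simple eigenvalue $\lambda>0$ that exceeds the moduli of its other eigenvalues. Second, for some corresponding eigenvector $v^0\in S$, the vectors $v^{k+1}=P_kv^k$ satisfy

$$\nu_k\nu_{k+1}(v^k)^Tw^k>0\qquad(k\ge0). \tag{4.1}$$

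These conditions are preserved by a shift of the index $k$.

The cycle of Lemma 3.1 is attracting. Indeed, $S$ is a plane, $\Pi$ has the eigenvalues $0$ and $\mu^2$, and the vectors

$$v^k=\nu\mu^k(w^k+\mu w^{k+1})$$

satisfy $v^{k+1}=P_kv^k$ and $(v^k)^Tw^k=\nu\mu^k(1-\mu^2)$.

**Theorem 4.1.** *Consider an attracting cycle and a subspace $Y$ with $u\in Y$ and $T_{\sigma_k}Y\subseteq S$ for all $k$. There is an $\varepsilon>0$, depending only on $M$ and the cycle, with the following property. Suppose that $r$ takes its values in $Y$, and that $\delta>0$ is sufficiently small, depending also on $f$. If*

$$\operatorname{range}E_0\subseteq Y,\qquad \|E_0-\delta u(v^0)^T\|<\varepsilon\delta,$$

$$e^0\in S,\qquad 0<\|e^0\|<\delta^{3/2},\qquad \|\hat e^0-p^0\|<\varepsilon,$$

*then the run follows the cycle, and $-\log\|e^k\|=\Theta(k^2)$.*

*Proof.* We begin with the stability of the power method. Consider finite or infinite sequences in $S$ with $z^0\ne0$ and

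$$\|\hat z^0-\hat v^0\|\le\omega,\qquad \|z^{k+1}-P_kz^k\|\le\omega\|z^k\|. \tag{4.2}$$

The map $z\mapsto\Pi z/\|\Pi z\|$ on the unit sphere of $S$ fixes $\hat v^0$, and its derivative there has spectral radius less than one. So $\hat v^0$ has arbitrarily small compact neighborhoods that are mapped into their own interiors. Over one period, (4.2) perturbs this map by $O(\omega)$. For small $\omega$, the directions $\hat z^0,\hat z^m,\dots$ therefore stay in such a neighborhood, and every $\hat z^k$ is as close to $\hat v^k$ as we please.

Now $v^{k+m}=\lambda v^k$ and (4.1) imply $0<\|P_k\hat v^k\|<1$. Hence there are $\omega,c>0$ and $0<\theta_1<\theta_2<1$ such that (4.2) implies

$$\theta_1^k\|z^0\|\le\|z^k\|\le\theta_2^k\|z^0\|,\qquad \nu_{k+1}(z^k)^Tp^k\ge2c\|z^k\|. \tag{4.3}$$

Decrease $\omega$ so that $\omega\le\min(c,1)$ and all unit vectors within distance $\omega$ of $p^k$ select $\sigma_k$.

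Next choose a basis $a_1,\dots,a_n$ of $\mathbb R^n$, with $a_i^Tu=1$, such that

$$U=\{g:a_i^Tg\ge0\text{ for all }i\}$$

is a narrow cone about $u$. The cone over a small simplex centered at $u$ in $u+u^\perp$ has this form. We take it so narrow that, for every $k$ and every nonzero $g\in U$, the vector $T_{\sigma_k}g$ is nonzero and has direction within $\omega/8$ of $w^{k+1}$.

Let $z_i^k$ be the orthogonal projection of $E_k^Ta_i$ onto $S$. The hypothesis on $E_0$ gives $\|z_i^0-\delta v^0\|\le\varepsilon\delta\|a_i\|$. Choose $\varepsilon\le\omega/8$ so small that this forces

$$\|\hat z_i^0-\hat v^0\|\le\omega,\qquad \tfrac12\delta\|v^0\|\le\|z_i^0\|\le2\delta\|v^0\|.$$

Carry out (2.1)–(2.2) with the patterns of the cycle. For small $\delta$, Lemma 2.1 applies with $q=\min(\theta_1,\omega/16)$, so $\|e^k\|\le\delta^{3/2}\theta_1^k$. By (2.3) and (2.4), $\operatorname{range}E_k\subseteq Y$ and $e^k\in S$ for all $k$.

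We show by induction that $e^k\ne0$, that $\|\hat e^k-p^k\|\le\omega/8$, and that each sequence $z_i^0,\dots,z_i^k$ satisfies (4.2). Assume this for $k$. Then (4.3) and the choice of $q$ give, uniformly in $k$,

$$\|e^k\|=O(\delta^{1/2})\|z_i^k\|,\qquad \|\hat s^k+p^k\|\le2q+\omega/8\le\omega/4 .$$

Since $s^k\in S$, (2.4) gives

$$z_i^{k+1}=\big(I-\hat s^k(\hat s^k)^T\big)z_i^k+(a_i^T\eta^k)\hat s^k.$$

Therefore

$$\|z_i^{k+1}-P_kz_i^k\|\le\big(\omega/2+O(\delta^{1/2})\big)\|z_i^k\|\le\omega\|z_i^k\|.$$

Put $g^k=-\nu_{k+1}(E_ks^k+r(x^k))/\|s^k\|$. Then $a_i^Tg^k=-\nu_{k+1}(z_i^k)^T\hat s^k+O(\|e^k\|)$. By (4.3),

$$c\|z_i^k\|\le a_i^Tg^k\le2\|z_i^k\|\qquad(i=1,\dots,n). \tag{4.4}$$

So $g^k$ is a nonzero element of $U$. Since $e^{k+1}=\nu_{k+1}\|s^k\|T_{\sigma_k}g^k$, the induction is complete.

For small $\delta$ it follows that $\sigma(x^k)=\sigma_k$ without ties, so the sequence is a run that follows the cycle. On $U$, the quantity $\|T_{\sigma_k}g\|$ is comparable to $\max_ia_i^Tg$. By (4.3) and (4.4), the ratio $\|e^{k+1}\|/\|e^k\|$ lies between constant multiples of $\delta\theta_1^k$ and $\delta\theta_2^k$. This gives the rate. $\square$

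The first application shows that an exact initial Jacobian is no safeguard.

**Corollary 4.2.** *Let $x^*$ be coupled. There are a quadratic map $\tilde f$, with the same value and Jacobian at $x^*$ as $f$, and a nonempty open cone $\mathcal C$ with the following property. For all $x^0\in x^*+\mathcal C$ close enough to $x^*$, the run for $\tilde f$ with $A_0=\tilde f'(x^0)$ follows the cycle of Lemma 3.1, and $-\log\|e^k\|=\Theta(k^2)$.*

*Proof.* Take $Y=\mathbb Ru$, and let $\varepsilon$ be given by Theorem 4.1 for the cycle shifted to begin at $k=1$. Choose $\kappa>0$ with $\kappa\|u\|<\varepsilon$, and put

$$\phi(e)=\big((v^1)^Te\big)\big((p^0)^Te\big)+\nu_1\kappa\big((p^0)^Te\big)^2,\qquad \tilde f(x^*+e)=f(x^*)+Me+\phi(e)u.$$

Let $e^0=\delta\xi$, where $\xi$ is a unit vector near $p^0$ and $\delta$ is small. Then $\sigma(x^0)=\sigma_0$ and $E_0=\delta u\nabla\phi(\xi)^T$. By (2.3), $e^1=O(\delta^2)$, so $s^0=-\delta\xi+O(\delta^2)$. Using $\nabla\phi(\xi)^T\xi=2\phi(\xi)$ in (2.3) and (2.4), we find, uniformly in $\xi$,

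$$e^1=\delta^2\big(\phi(\xi)+O(\delta)\big)T_{\sigma_0}u,\qquad E_1=\delta u\big(\nabla\phi(\xi)-\phi(\xi)\xi+O(\delta)\big)^T.$$

Since $(v^1)^Tp^0=0$, at $\xi=p^0$ we have

$$\phi(\xi)=\nu_1\kappa,\qquad \nabla\phi(\xi)-\phi(\xi)\xi=v^1+\nu_1\kappa p^0.$$

Hence, for $\xi$ in a fixed neighborhood of $p^0$ and small $\delta$, we have $\hat e^1=p^1$, and $(x^1,A_1)$ satisfies all the hypotheses of Theorem 4.1. $\square$

In the second application, both $x^0$ and $A_0$ vary freely, and the nonlinear part of $f$ is arbitrary.

**Theorem 4.3.** *In each of the following cases, every neighborhood of $(x^*,M)$ contains a nonempty open set of starts for which*

$$I(k)=n-1\quad\text{for all }k,\qquad -\log\|e^k\|=\Theta(k^2).$$

(a) *$n=2$ and $x^*$ is coupled.*

(b) *$n\ge3$ is odd, $x^*=f(x^*)=0$, and $M\in\mathcal M_n$. Here $\mathcal M_n$ is a certain nonempty open set of matrices, which can be chosen inside any given neighborhood of the identity.*

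*Proof.* By Theorem 4.1 with $Y=\mathbb R^n$, it suffices to find an attracting cycle with $S=\mathbb R^n$ and $|\sigma_k\triangle\sigma_{k+1}|=n-1$. In case (a), Lemma 3.1 provides one.

In case (b) all patterns are admissible. Number the coordinates modulo $n$, let $\iota_j$ be the coordinate vectors, and let $\mathbf 1$ be their sum. With $l=(n+1)/2\ge2$, put

$$\sigma_{k-1}=\{kl,\,kl+1,\dots,kl+l-1\},$$

and let $\chi_k$ be the indicator vector of this set. These patterns have period $n$, and

$$\chi_k+\chi_{k+1}=\mathbf 1+\iota_{kl},\qquad \sum_{k=0}^{n-1}\chi_k=l\,\mathbf 1 .$$

So consecutive patterns differ in $n-1$ indices. Since $l$ is invertible modulo $n$, the same identities show that $\chi_0,\dots,\chi_{n-1}$ form a basis. They also give

$$\sum_{k=0}^{n-1}c_k\chi_k=-l\,\iota_0,\qquad c_0=c_1=1-l<0,\quad c_2=\dots=c_{n-1}=1. \tag{4.5}$$

Put $\nu_k=-1$ if $k\equiv1\pmod n$, and $\nu_k=1$ otherwise. Then $\nu_k\nu_{k+1}$ is the sign of $c_k$.

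We first verify the eigenvalue condition and (4.1) for $M=I$, where $T_\sigma=D_\sigma$. Let $u$ have $u_0=t\ge0$ and all other entries equal to 1. Then $w^k$ is the direction of $\operatorname{diag}(u)\chi_k$. For $t>0$ the $w^k$ form a basis. For $t=0$ they span $\iota_0^\perp$. By (4.5), their linear relation, which is unique up to scale, then has coefficients with the signs of the $c_k$.

For $t=0$, the product $P_{n-1}\cdots P_0$ fixes $\iota_0$ and leaves $\iota_0^\perp$ invariant. Its norm on $\iota_0^\perp$ is less than one, since a vector whose length it preserves is orthogonal to every $w^k$. For small $t>0$, the product therefore has a simple real dominant eigenvalue $\lambda$, and $\lambda\to1$ as $t\to0$.

Let $v^0$ be a corresponding unit eigenvector, and put $b_k=(v^k)^Tw^k$ for $0\le k<n$. From $v^{k+1}=v^k-b_kw^k$ and $v^n=\lambda v^0$ we get

$$\sum_{k=0}^{n-1}b_kw^k=(1-\lambda)v^0,\qquad \|b\|^2=1-\lambda^2 .$$

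Here $b\ne0$, since otherwise $v^0$ would be orthogonal to a basis. Hence

$$\Big\|\sum_k\frac{b_k}{\|b\|}w^k\Big\|=\sqrt{\frac{1-\lambda}{1+\lambda}}\to0\qquad(t\to0).$$

Every limit of $b/\|b\|$ is thus a linear relation among the $w^k$ at $t=0$. For small $t>0$, after changing the sign of $v^0$ if necessary, each $b_k$ has the sign of $c_k$. This is (4.1). Fix such a $t$.

Finally we arrange the selection condition. Define a matrix $B$ on the basis $p^k=\nu_kw^k$ by

$$Bp^k=2\chi_{k+1}-\mathbf 1 .$$

This vector is positive on $\sigma_k$ and negative elsewhere. Take $M=I-\tau B$ with small $\tau>0$, keeping $u$, the patterns, and the signs. The solution is b-regular. The basis property, the eigenvalue condition, and (4.1) persist by continuity. The perturbed vectors $p^k$ satisfy

$$p^k-Mp^k=\tau\big(2\chi_{k+1}-\mathbf 1+O(\tau)\big),$$

so they select $\sigma_k$. We have obtained an attracting cycle with $S=\mathbb R^n$. All the requirements are open conditions on $M$, so a small neighborhood of $I-\tau B$ serves as $\mathcal M_n$. $\square$

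Case (b) includes the strongly monotone affine maps $f(x)=Mx$, with condition number arbitrarily close to one. On these open sets of starts, the bound $O((I(k)+1)n^2)$ of [14, Theorem 5.1] is, at every step, of the same order as the cost of a new factorization.

## 5. A selection rule with finitely many row changes

All admissible pieces $F_\sigma$ vanish at $x^*$, so switching among them is unnecessary. The following rule keeps the current piece unless its residual is much smaller than that of $F$.

**Modified quasi-Newton method.** Given $(x^0,A_0)$, put $\sigma_0=\sigma(x^0)$ and $\kappa=1$. Use (2.1)–(2.2), with the patterns for $k\ge1$ chosen as follows.

- If $\|F(x^k)\|\le\kappa\|F_{\sigma_{k-1}}(x^k)\|$, put $\sigma_k=\sigma_{k-1}$.
- Otherwise *reset*: put $\sigma_k=\sigma(x^k)$ and double $\kappa$.

Each step still uses one evaluation of $f$, one matrix $A_k$, and one linear system.

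**Theorem 5.1.** *Let $\Lambda=2\Gamma(1+\|M\|)$ and $J=\lceil\log_2\Lambda\rceil$.*

(a) *From every start close enough to $(x^*,M)$, the modified method converges Q-superlinearly to $x^*$, and*

$$\sum_kI(k)\le dJ,\qquad \|e^{k+2n}\|=O(\|e^k\|^2).$$

*If $f$ is affine, it stops within $2n(J+1)$ steps.*

(b) *From an arbitrary start, if the modified method produces a convergent sequence $x^k$ with bounded $A_k$, then the limit solves (1.1).*

*Proof.* (a) By induction and Lemma 2.1, all patterns used are admissible, and $(x^k,A_k)$ stays as close to $(x^*,M)$ as we wish. For admissible $\sigma$ we have $F_\sigma(x^*+e)=W_\sigma e+O(\|e\|^2)$, and

$$\Gamma^{-1}\|e\|\le\|W_\sigma e\|\le(1+\|M\|)\|e\|.$$

Hence $\|F(x)\|\le\Lambda\|F_\sigma(x)\|$ near $x^*$. A reset is therefore possible only while $\kappa<\Lambda$, so there are at most $J$ resets. Each changes at most $d$ rows.

The steps thus form at most $J+1$ blocks with constant pattern. By (2.5), Lemma 2.2 applies to each block. The last block gives the asymptotic rates. If $f$ is affine, no block has more than $2n$ steps.

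(b) We have $F_{\sigma_k}(x^k)=-V_ks^k\to0$. If there are infinitely many resets, then $F(x^k)=F_{\sigma_k}(x^k)$ at each of them. Otherwise $\kappa$ is eventually constant, and $\|F(x^k)\|\le\kappa\|F_{\sigma_k}(x^k)\|$ for large $k$. In both cases $F$ vanishes at the limit. $\square$

Applying Broyden's method on one smooth piece goes back to [7]. Reducing a degenerate problem to a fixed smooth system is the idea behind active-set identification [3, 4]. The rule above uses the same idea but needs no identification function. Part (b) distinguishes it from simply freezing $\sigma_0$, which can lead to a zero of the wrong piece.

For a fixed problem and a sufficiently accurate start, the modified method reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps with a bounded number of row changes. The runs of sections 3 and 4 need $\Theta(\sqrt{\log(1/\varepsilon)})$ steps and change rows in each of them.

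## 6. Examples

**Problem 1** (a strictly convex quadratic program). Let

$$f(x)=M(x-x^*),\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad x^*=(1,0)^T.$$

Here $\alpha=\{1\}$, $\beta=\{2\}$, and $N=3/2$, so $x^*$ is coupled. In Lemma 3.1 one may take

$$a=(-1,0)^T,\qquad b=(1,-4)^T,\qquad u=-(2,7)^T,\qquad \nu=-1,$$

which gives $\mu=17^{-1/2}$. Theorem 3.2 yields runs with $\|e^k\|=17^{-k^2/4+O(k)}$. By Theorem 4.1, for every small $\delta>0$ the second row switches forever from all starts near

$$x^0=(1-\delta^2,\,0)^T,\qquad A_0=M-\delta\begin{pmatrix}8&2\\28&7\end{pmatrix}.$$

Broyden's method on either admissible linear piece would stop within four steps.

**Problem 2** (the problem of Kojima and Shindo [7], which is Problem 2 of [14]). At the degenerate solution $x^*=(\sqrt6/2,0,0,1/2)^T$ we have $\alpha=\{1,4\}$, $\beta=\{3\}$, and

$$M_{\alpha\alpha}=\begin{pmatrix}3\sqrt6&3\\ \sqrt6&3\end{pmatrix},\qquad M_{\alpha\beta}=\begin{pmatrix}1\\2\end{pmatrix},\qquad M_{\beta\alpha}=(3\sqrt6,\ 9),\qquad M_{\beta\beta}=2 .$$

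Thus $N=-4$, and the solution is b-regular and coupled. The sum of the $I(k)$ is 0 or 2 in every run reported for this problem in [14]. By Theorem 3.2, there are nevertheless starts arbitrarily close to $(x^*,f'(x^*))$ for which the third row changes in every step and the R-order is one.

We have not determined whether the starts with perpetual switching have positive measure at every coupled solution. Section 4 proves this for $n=2$, but leaves it open for Problem 2.
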